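\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\lam}{\lambda_{\mathrm L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{Generalized Ridge Refitting and Uniform Prediction Improvement over the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

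\begin{document}
\maketitle

\begin{abstract}
We ask whether a generalized ridge refit, with a penalty matrix fixed in advance for each signed equicorrelation model, can have smaller prediction risk than the Lasso at every coefficient vector, including zero. Under Gaussian noise, the answer depends on the design. When the Lasso tuning parameter is large relative to the noise, the positive cone condition rules out such a refit, whereas a configuration that needs only four columns produces one with rank one penalties. For standardized Gaussian designs, the first case holds with high probability when \(p\le(1-\epsilon)\sqrt{\pi n/2}\), and the second when \(p\ge(1+\epsilon)\sqrt{2\pi n}\) and \(\log p=o(\sqrt n)\). We also give designs on which the penalty can depend on the support alone. On a further class of designs, at the usual tuning rate, a single refit improves on the Lasso everywhere and removes a constant fraction of its risk at strong sparse signals.
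\end{abstract}

\section{Introduction}

The Lasso \citep{tibshirani1996} shrinks the coefficients that it selects, and a second fit on the selected variables is often used to undo this shrinkage. \citet{liu2026b} places several such procedures in one family. If \(E\) and \(s\) are the Lasso equicorrelation set and its signs, \(\Sigma_E=X_E^\top X_E/n\), and \(A\) is a penalty matrix, the generalized ridge refit is
\begin{align}
\hat\beta_{A,E}=\hat\beta_{\mathrm L,E}+(\Sigma_E+A^\top A)^{-1}\lam s,
\qquad \hat\beta_{A,-E}=0.
\label{eq:refit}
\end{align}
Its prediction improvement is
\begin{align*}
\Delta\coloneqq\frac1n\|X\hat\beta_{\mathrm L}-X\beta_0\|_2^2-\frac1n\|X\hat\beta_A-X\beta_0\|_2^2.
\end{align*}

Existing guarantees show that \(\Delta\ge0\) on an event where the noise is small \citep{liu2025}, or that \(\E\Delta>0\) when the expected gain exceeds a bound on a noise term \citep{liu2026a,liu2026b}. The latter conditions involve the unknown \(\beta_0\). We ask whether the penalty matrices can be chosen so that no condition on \(\beta_0\) is needed:
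\begin{align*}
\E\Delta>0\qquad\text{for every }\beta_0\in\R^p.
\end{align*}
One might expect this to be impossible. Every refit of the form \eqref{eq:refit} moves the fitted values closer to the response, and at \(\beta_0=0\) the response is pure noise.

We show that this expectation is correct for some designs and false for others. It is correct for orthogonal designs at every tuning level. It is also correct under the positive cone condition of \citet{efron2004}, once \(\lam\) is a large multiple of \(\sigma/\sqrt n\) (Theorem~\ref{thm:negative}). That condition says that least squares refitting enlarges every selected coefficient. Our main result, Theorem~\ref{thm:main}, starts from a single attainable model in which least squares pushes two coefficients against their signs. Under explicit conditions on the correlations in that model, and again for large \(\lam\), it constructs a refit with
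\begin{align*}
\inf_{\beta_0\in\R^p}\E\Delta>0.
\end{align*}
Such models are typical in high dimensions. For independent Gaussian columns, the change from impossibility to uniform improvement occurs at \(p\asymp\sqrt n\), and we locate it within a factor of two (Theorem~\ref{thm:gaussian}).

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:factor} factorizes the expected improvement over signed models. Section~\ref{sec:negative} contains the impossibility results. Section~\ref{sec:positive} constructs the dominating refit and gives examples. Section~\ref{sec:gaussian} treats Gaussian designs and compares the results with earlier work. Two technical lemmas are proved in the appendix.

\section{Setup and Notation}
\label{sec:setup}

Let \(y=X\beta_0+\varepsilon\), where \(\varepsilon\sim N(0,\sigma^2I_n)\) and the fixed design \(X\in\R^{n\times p}\) has \(\|X_j\|_2^2=n\). The Lasso estimator \(\hat\beta_{\mathrm L}\) minimizes \(\|y-X\beta\|_2^2/(2n)+\lam\|\beta\|_1\), with \(\lam>0\) deterministic. The set \(E\) consists of the indices for which \(|X_j^\top(y-X\hat\beta_{\mathrm L})|=n\lam\), and \(s\) lists the signs of these inner products. A signed model \((F,z)\) is \emph{attainable} if it equals \((E,s)\) for some \(y\). We write \(\Sigma=X^\top X/n\), \(\Sigma_F\) for its principal submatrices, and \(|\cdot|\) for both the Euclidean norm and cardinality.

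Throughout, we assume that \(X_F\) has full column rank for every attainable \((F,z)\). This holds when the columns are in general position \citep{tibshirani2013}.

\begin{definition}[Penalty families and dominance]
A \emph{penalty family} assigns a deterministic matrix \(A_{F,z}\) with \(|F|\) columns to each nonempty attainable model. It may depend on \(X\), \(\lam\) and \(\sigma\), but not on \(\beta_0\). Its refit is \eqref{eq:refit} with \(A=A_{E,s}\). The family \emph{dominates} the Lasso if \(\E\Delta\ge0\) for all \(\beta_0\), with strict inequality for some \(\beta_0\).
\end{definition}

The expectation bound of \citet{liu2026b} is stated for families that depend on \(F\) only. Our impossibility results include that subclass, and Corollary~\ref{cor:unsigned} shows that dominance also occurs within it.

\subsection{Rescaling and attainable models}

Let \(x_j=X_j/\sqrt n\), let \(\mathcal V\) be the column space of \(X\), and let \(d=\dim\mathcal V\). Put
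\begin{align*}
h\coloneqq\frac{\sigma^2}{n\lam^2},\qquad
\mu\coloneqq\frac{X\beta_0}{\sqrt n\lam},\qquad
\zeta\coloneqq\frac{P_{\mathcal V}\varepsilon}{\sqrt n\lam},\qquad
\hat m\coloneqq\frac{X\hat\beta_{\mathrm L}}{\sqrt n\lam}.
\end{align*}
Then \(Y=\mu+\zeta\) has law \(N(\mu,hI)\) on \(\mathcal V\), and \(\mu\) ranges over all of \(\mathcal V\). The residual \(\hat r=Y-\hat m\) is the projection of \(Y\) onto
\begin{align*}
K\coloneqq\{r\in\mathcal V:\ |\ip{x_j}{r}|\le1\text{ for all }j\}.
\end{align*}
This polytope is bounded and contains the unit ball of \(\mathcal V\).

We identify \((F,z)\) with the set of signed columns \(C=\{z_jx_j:j\in F\}\). Let \(\mathcal C\) be the class of attainable models and \(\hat C\) the selected model. We use the correspondence between attainable models and faces; see \citet{tt2012} and \citet{sepehri2015}. For \(C\in\mathcal C\), let \(K_C\) be the relatively open face on which the signed columns satisfying \(\ip xr=1\) are exactly those in \(C\). The KKT conditions give
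\begin{align*}
\hat C=C\quad\Longleftrightarrow\quad Y\in K_C+\cone(C).
\end{align*}
Let \(u_C\in\spn(C)\) be defined by \(\ip x{u_C}=1\) for all \(x\in C\). This is the rescaled least squares correction, and \(K_C\) is open in \(u_C+C^\perp\), with orthogonal complements taken in \(\mathcal V\). The rank assumption makes \(K\) simple, so \(\mathcal C\) is closed under taking subsets. The letter \(V\) always denotes a model of size \(d\). The points \(u_V\) are the vertices of \(K\), and the closure \(\bar K_C\) is the convex hull of \(\{u_V:V\supseteq C\}\).

\subsection{Corrections}

A \emph{correction} is a collection \(v=(v_C)_{C\in\mathcal C}\) with \(v_C\in\spn(C)\). Every penalty family replaces \(\hat m\) by \(\hat m+v_{\hat C}\) for a nonzero correction \(v\). Writing \(\PP_\mu(C)=\PP_\mu(\hat C=C)\) and \(e_C=\E_\mu[\mu-\hat m\mid\hat C=C]\), and expanding the square, we obtain
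\begin{align}
\lam^{-2}\,\E\Delta=2D(v,\mu)-\E_\mu|v_{\hat C}|^2,
\qquad
D(v,\mu)\coloneqq\sum_{C\in\mathcal C}\PP_\mu(C)\ip{v_C}{e_C}.
\label{eq:risk}
\end{align}
The symmetric rank one secant formula provides a converse.

\begin{lemma}[Rank one realization]
\label{lem:realize}
If \(|v_C|^2<\ip{v_C}{u_C}\) for every nonempty \(C\in\mathcal C\), then \(v\) is produced by a family of rank one penalties. If also \(v_{-C}=-v_C\), the same penalty can be used for \((F,z)\) and \((F,-z)\).
\end{lemma}

\begin{proof}
Write \(v_C=\sum_{j\in F}\delta_jx_j\) and \(q=z-\Sigma_F\delta\). Then \(q^\top\delta=\ip{v_C}{u_C}-|v_C|^2>0\), and \(A_{F,z}=q^\top/\sqrt{q^\top\delta}\) satisfies \((\Sigma_F+A_{F,z}^\top A_{F,z})\delta=z\). Negating both \(z\) and \(\delta\) leaves \(A_{F,z}^\top A_{F,z}\) unchanged.
\end{proof}

\section{Factorization over Signed Models}
\label{sec:factor}

For \(b\in[0,\infty)^C\), let \(m(b)=\sum_{x\in C}b_xx\) and \(\psi(b)=\sum_xb_x+|m(b)-\mu|^2/2\). For \(r\in K_C\),
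\begin{align*}
\tfrac12|r+m(b)-\mu|^2=\tfrac12|r|^2-\ip r\mu+\psi(b).
\end{align*}
Hence, given \(\hat C=C\), we have \(\hat m=m(\hat b)\), where \(\hat b\) has density proportional to \(e^{-\psi/h}\). Let \(\pi_C\) be the probability measure on \(K_C\) with density proportional to \(e^{-|r|^2/(2h)}\), and define
\begin{align*}
M_C\coloneqq h^{-|C|}\int_{[0,\infty)^C}e^{-\psi(b)/h}\,db,
\qquad
Z_C\coloneqq\int e^{\ip r\mu/h}\,\pi_C(dr),
\qquad
\bar Z_C\coloneqq\max_{r\in\bar K_C}e^{\ip r\mu/h}.
\end{align*}
Integration over \(K_C+\cone(C)\) gives
\begin{align}
\omega_C\PP_\mu(C)=L_C\coloneqq Z_CM_C,
\qquad
\omega_C^{-1}\coloneqq\frac{h^{|C|}\sqrt{\det\Sigma_F}}{(2\pi h)^{d/2}}\int_{K_C}e^{-|r|^2/(2h)}\,dr,
\label{eq:factor}
\end{align}
where a zero dimensional integral means evaluation. The weights \(\omega_C\) do not depend on \(\mu\), and \(\omega_{-C}=\omega_C\le e^{O(1/h)}\). Until Section~\ref{sec:gaussian}, asymptotic notation refers to \(h\to0\) with the design fixed and \(\mu\) allowed to vary with \(h\).

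Put \(L^*=\max_VL_V\) and \(g_C=\sum_{x\in C}x\). Let \(b^C\) minimize \(\psi\) on \([0,\infty)^C\), so that \(m_C=m(b^C)\) is the projection of \(\mu-u_C\) onto \(\cone(C)\).

\begin{proposition}[Properties of the factors]
\label{prop:factors}
For every \(C\in\mathcal C\), the following hold.
\begin{enumerate}[label=(\roman*)]
\item \(M_{C\setminus\{x\}}/M_C=1-\ip x{e_C}\) for \(x\in C\).
\item \(|e_C-(\mu-m_C)|\le\sqrt{dh}\).
\item If \(\mu\to0\), then \(M_C=(1+o(1))e^{-|\mu|^2/(2h)}\) and \(e_C=\mu-hg_C+o(h)\).
\item If \(e_C\) is bounded, then \(L_C\le\bar Z_CM_C=O(L^*)\).
\item If \(|e_C|\to\infty\), then \(L_C|e_C|\to0\).
\item \(\ip{u_V}{e_V}\ge h\log(\gamma_Vh^{d/2}L_V)\), where \(\gamma_V>0\) depends only on the design.
\end{enumerate}
\end{proposition}

\begin{proof}
Since \(\partial_x\psi(b)=1-\ip x{\mu-m(b)}\), integrating \(\partial_xe^{-\psi/h}\) gives (i). Integration by parts, with boundary terms of known sign because \(b^C\ge0\), also gives
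\begin{align*}
\E_\mu\bigl[\ip{\nabla\psi(\hat b)}{\hat b-b^C}\mid\hat C=C\bigr]\le dh.
\end{align*}
By optimality of \(b^C\), the inner product is at least \(|\hat m-m_C|^2\). This proves (ii). For (iii), substitute \(b=ha\). After the factor \(e^{-|\mu|^2/(2h)}\) is removed, the integrand is \(\exp\{-\|a\|_1+\ip{m(a)}\mu-h|m(a)|^2/2\}\), and dominated convergence applies to its integral and first moments.

For (iv), choose \(V\supseteq C\) with \(Z_V=\bar Z_C\). Write the coordinates in \(V\setminus C\) as \(ha\), and apply Jensen's inequality to the coordinates in \(C\). This gives
\begin{align*}
\frac{M_V}{M_C}\ge\int_{[0,1]^{V\setminus C}}\exp\Bigl\{-\|a\|_1+\ip{m(a)}{e_C}-\frac h2|m(a)|^2\Bigr\}\,da,
\end{align*}
which is bounded away from zero.

Finally, let \(\bar\zeta=\E_\mu[\zeta\mid\hat C=C]\), so that \(e_C=\E_\mu[\hat r\mid\hat C=C]-\bar\zeta\). By Jensen's inequality,
\begin{align*}
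\PP_\mu(C)\,e^{\ip w{\bar\zeta}/h}\le e^{|w|^2/(2h)}\qquad(w\in\mathcal V).
\end{align*}
The choice \(w=\bar\zeta\) gives (v), because \(K\) is bounded and \(\omega_C\le e^{O(1/h)}\). For \(C=V\), the choice \(w=u_V\) gives \(\ip{u_V}{e_V}\ge|u_V|^2/2+h\log\PP_\mu(V)\). By \eqref{eq:factor}, this is (vi).
\end{proof}

Let \(r_C\) be the point of \(\bar K_C\) closest to the origin. The measure \(\pi_C\) concentrates at \(r_C\) as \(h\to0\). Part (iii) therefore gives
\begin{align}
\mu/h\to\nu\quad\Longrightarrow\quad h^{-1}L_Ce_C\to e^{\ip{r_C}\nu}(\nu-g_C).
\label{eq:local}
\end{align}

\section{Cases Without Uniform Improvement}
\label{sec:negative}

\subsection{Gram proportional penalties and orthogonal designs}

A Gram proportional penalty \(A_{F,z}^\top A_{F,z}=\tau_{F,z}\Sigma_F\), which includes least squares, gives \(v_C=u_C/(1+\tau_{F,z})\). Since \(\ip{u_{\hat C}}{\hat m}\ge0\), it has \(\E\Delta<0\) at \(\beta_0=0\) on every design. A dominating refit must therefore change the direction of the least squares correction. On orthogonal designs, even this does not help.

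\begin{proposition}[Orthogonal designs]
\label{prop:orthogonal}
If \(\Sigma=I_p\), then for every \(h>0\), every penalty family has \(\E\Delta<0\) at some \(\beta_0\).
\end{proposition}

\begin{proof}
We use the standard Bayes argument. For \(Y_1\sim N(t,h)\), let \(f(t)=\E[(t-Y_1+1)\mathbf 1\{Y_1>1\}]\). The continuous function \(f(t)+f(-t)\) is negative at zero and tends to one as \(t\to\infty\), so it vanishes at some \(t\). Draw the coordinates of \(\mu\) in the basis \((x_j)\) independently and uniformly from \(\{-t,t\}\). By symmetry and independence, \((\mu_j-\hat m_j)\mathbf 1\{\hat C=C\}\) has mean zero whenever \(j\) belongs to the support of \(C\). Hence \(D(v,\mu)\) has prior mean zero, and \eqref{eq:risk} has negative prior mean.
\end{proof}

\subsection{The positive cone condition}

\begin{theorem}[No dominance under the positive cone condition]
\label{thm:negative}
Suppose that
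\begin{align}
z_j(\Sigma_F^{-1}z)_j>0\qquad\text{for every attainable }(F,z)\text{ and every }j\in F.
\label{eq:cone}
\end{align}
Then there is \(h_0>0\), depending only on \(\Sigma\), such that for \(h\le h_0\), every penalty family has \(\E\Delta<0\) at some \(\beta_0\).
\end{theorem}

\begin{proof}
\emph{Step 1: Closest points.}
We claim that \(r_C=u_C\in K_C\). The point \(r_C\) lies in \(K_{C'}\) for some \(C'\supseteq C\). It minimizes the norm on that relatively open face, so \(r_C=u_{C'}\). Suppose that \(x\in C'\setminus C\), and let \(x^*\in\spn(C')\) be the corresponding vector of the basis dual to \(C'\). For small \(t>0\), the point \(u_{C'}-tx^*\) lies in \(\bar K_C\). It has smaller norm, since \eqref{eq:cone} says that \(\ip{u_{C'}}{x^*}>0\). Thus \(C'=C\).

\medskip\noindent\emph{Step 2: A limiting inequality.}
If the theorem fails, then along a sequence \(h\to0\) there are nonzero corrections with \(D(v,\mu)\ge0\) for all \(\mu\). Rescale them so that \(\max_C|v_C|/\omega_C=1\), and pass to a subsequence on which \(v_C/\omega_C\to W_C\in\spn(C)\). Some \(W_C\) is nonzero, and \eqref{eq:local} gives
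\begin{align*}
\Phi(\nu)\coloneqq\sum_C\ip{W_C}{\nu-g_C}\,e^{\ip{u_C}\nu}\ge0\qquad(\nu\in\mathcal V).
\end{align*}

\medskip\noindent\emph{Step 3: Induction on model size.}
For \(T\in\mathcal C\) and \(x\in T\), let \(S(T,x)=\sum_{C\supseteq T}\ip{W_C}x\). Take \(\nu=t\sum_{x\in T}\alpha_xx\) with all \(\alpha_x>0\). By Step 1, the exponent \(\ip{u_C}\nu\) is largest exactly when \(C\supseteq T\). Letting \(t\to\infty\) gives \(\sum_x\alpha_xS(T,x)\ge0\). Since the \(\alpha_x\) are arbitrary, every \(S(T,x)\) is nonnegative.

Suppose that \(S(T,x)=0\) for all \(x\in T\), which is vacuous for \(T=\varnothing\). Then
\begin{align*}
0\le\lim_{t\to\infty}e^{-t|T|}\Phi(tg_T)
=-\sum_{C\supseteq T}\ip{W_C}{g_C}
=-\sum_{x\notin T:\ T\cup\{x\}\in\mathcal C}S(T\cup\{x\},x).
\end{align*}
Every term of the last sum must vanish. By induction on \(|T|\), all \(S(T,x)\) vanish. Now take \(C\) maximal under inclusion among the models with \(W_C\ne0\). Then \(\ip{W_C}x=S(C,x)=0\) for every \(x\in C\), which contradicts \(0\ne W_C\in\spn(C)\).
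\end{proof}

\section{Uniform Prediction Improvement}
\label{sec:positive}

The next assumption describes two variables that act as proxies for a group \(J\) of other variables. When all of them are selected, least squares moves weight from the proxies to the group, so \eqref{eq:cone} fails.

\begin{assumption}[Proxy pair]
\label{ass:proxy}
After permuting the columns and changing their signs, there are a set \(F=\{1,2\}\cup J\), with \(J\subseteq\{3,\ldots,p\}\) and \(\Sigma_F\succ0\), and vectors \(\bar x_1,\bar x_2\) in the convex hull of \(\{x_j:j\in J\}\), with the following properties. Put
\begin{align*}
u=\sum_{j\in F}(\Sigma_F^{-1}\mathbf 1)_jx_j,\qquad w_1=x_2-\bar x_1,\qquad w_2=x_1-\bar x_2.
\end{align*}
For \((k,l)=(1,2)\) and \((k,l)=(2,1)\):
\begin{enumerate}[label=(P\arabic*)]
\item \(c_k\coloneqq-(\Sigma_F^{-1}\mathbf 1)_k>0\), and \(|\ip{x_j}u|<1\) for \(j\notin F\).
\item \(\Sigma_{12}>0\), and for \(j\in J\) we have \(\Sigma_{lj}\ge\Sigma_{12}\Sigma_{kj}\ge0\) and \(\ip{w_k}{x_j}\ge0\).
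\item \(0<-\ip{w_k}{x_k}\le\dfrac{c_k}{1+c_k}\,\Sigma_{12}\ip{w_l}{x_k}\).
\item Every vector \(b\) in
\(\mathcal B\coloneqq\{b\in\R^F:\Sigma_Fb\le\mathbf 1,\ (\Sigma_Fb)_j=1\text{ whenever }b_j<0\}\)
satisfies \(b_J\ge0\).
\end{enumerate}
\end{assumption}

The columns outside \(F\) enter only through the second part of (P1). The assumption involves neither \(\beta_0\) nor \(\sigma\).

\begin{theorem}[A dominating refit]
\label{thm:main}
Under Assumption~\ref{ass:proxy}, there are \(h_0,B>0\), depending only on \(\Sigma\), with the following property. For every \(h\le h_0\), there is a family of rank one penalties, with \(A_{F',z}=A_{F',-z}\) for all attainable \((F',z)\), such that
\begin{align*}
\inf_{\beta_0\in\R^p}\E\Delta\ge\lam^2e^{-B/h}>0.
\end{align*}
\end{theorem}

The construction resembles Rao--Blackwellization. The faces of the model on \(F\) and of the two models that omit one proxy have the same closest point \(u\). Near \(\mu=0\), the choice among these models thus says little about the signal, but it reveals part of the noise in the fit, which can be subtracted. With two proxies, the two subtractions offset each other's losses at the larger signals where these models matter. A small least squares correction on the models of size \(d\) handles all other signals.

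\begin{proof}
\emph{Step 1: Construction.}
Let \(C_0=\{x_j:j\in F\}\), and let \(C_j=C_0\setminus\{x_j\}\) for \(j\in F\). By (P1), \(u\in K_{C_0}\), so these models are attainable. We abbreviate \(L_{C_j}\) to \(L_j\), and likewise for \(e,m,M,Z,\bar Z,\pi\) and \(\omega\). Let \((x_j^*)_{j\in F}\) be the basis of \(\spn(C_0)\) dual to \((x_j)_{j\in F}\), and put \(\theta_j=\ip{x_j^*}\mu\).

Define three corrections, each equal to zero where it is not specified:
\begin{align*}
v^+_{C_0}=\omega_0(w_1+w_2),\quad v^+_{C_k}=-\omega_kw_k\ \ (k=1,2);
\qquad v^-_C=-v^+_{-C};
\qquad v^\circ_V=\omega_Vu_V.
\end{align*}
Note that \(w_k\in\spn(C_k)\). By \eqref{eq:factor} and symmetry, \(D(v^\pm,\mu)=G(\pm\mu)\) and \(D(v^\circ,\mu)=U(\mu)\), where
\begin{align*}
G(\mu)=\sum_{k=1}^2\ip{w_k}{L_0e_0-L_ke_k},
\qquad
U(\mu)=\sum_VL_V\ip{u_V}{e_V}.
\end{align*}
Let \(N\) be the number of vertices of \(K\), and set
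\begin{align*}
\kappa=-\ip{w_1}{x_1}-\ip{w_2}{x_2}>0,\qquad
\tau=\frac{\kappa}{Ne^{d-1}},\qquad
v=v^++v^-+\tau v^\circ.
\end{align*}
We shall prove that
\begin{align}
\liminf_{h\to0}\ \inf_{\mu\in\mathcal V}h^{-1}D(v,\mu)\ge\kappa.
\label{eq:goal}
\end{align}
It suffices to show that every sequence \((h,\mu)\) with \(h\to0\) has a subsequence along which \(\liminf h^{-1}D(v,\mu)\ge\kappa\). We may therefore assume that one of the following three regimes holds. Observe that \(L^*\) is an even function of \(\mu\).

\medskip\noindent\emph{Step 2: The regime \(\mu/h\to\nu\).}
Here \(Z_0\to e^{\ip u\nu}\), and Lemma~\ref{lem:face}(i) shows that \(Z_1\) and \(Z_2\) have the same limit. Since \(g_{C_0}-g_{C_k}=x_k\), Proposition~\ref{prop:factors}(iii) gives \(G(\pm\mu)/h\to\kappa e^{\pm\ip u\nu}\). Moreover, by \eqref{eq:local},
\begin{align*}
U(\mu)/h\to\sum_V(\ip{u_V}\nu-d)\,e^{\ip{u_V}\nu}\ge-Ne^{d-1}.
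\end{align*}
Thus \(\lim h^{-1}D(v,\mu)\ge2\kappa\cosh\ip u\nu-\kappa\ge\kappa\).

\medskip\noindent\emph{Step 3: The regime \(\mu\to0\) and \(|\mu|/h\to\infty\).}
Since \(K\) contains the unit ball, \(\max_V\ip{u_V}\mu\ge|\mu|\). By Proposition~\ref{prop:factors}(iii), \(L^*\to\infty\), and a maximizing vertex contributes at least \((1-o(1))|\mu|L^*\) to \(U\). With \(t=\ip{u_V}\mu/h\), any term of \(U\) is eventually at least \(-2he^t(d+1-t)_+\ge-2he^d\). Hence
\begin{align*}
U(\mu)\ge(1-o(1))|\mu|L^*.
\end{align*}
Parts (iii) and (iv), together with Lemma~\ref{lem:face}(i), give \(L_0=O(L^*)\) and \(L_k=L_0+o(L^*)\) for \(k=1,2\). Each of \(e_0,e_1,e_2\) equals \(\mu+O(h)\), so \(G(\pm\mu)=o(|\mu|L^*)\). It follows that \(h^{-1}D(v,\mu)\to\infty\).

\medskip\noindent\emph{Step 4: The regime \(|\mu|\ge\rho\), with \(\rho\in(0,1]\) fixed.}
The normal cones at the vertices of \(K\) cover \(\mathcal V\). Choose \(V\) with \(\mu\in\cone(V)\), and choose \(b\ge0\) with \(m(b)=\mu-\rho\mu/|\mu|\). Then \(\ip{u_V}\mu-\psi(b)\ge\rho-\rho^2/2\ge\rho/2\). On the cube \(b+[0,h]^V\), the function \(\psi\) changes by \(O(h)\). Therefore \(\log L^*\ge\rho/(2h)-O(1)\). By Proposition~\ref{prop:factors}(vi), every term of \(U\) is at least \(-O(h^{1-d/2})\), and the term with \(L_V=L^*\) yields
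\begin{align*}
U(\mu)\ge(\rho/2-o(1))L^*.
\end{align*}
It remains to show that \(G(\mu)\ge-o(L^*)\) along a subsequence. The same argument then applies to \(-\mu\), and again \(h^{-1}D(v,\mu)\to\infty\).

Pass to a subsequence on which each of \(e_0,e_1,e_2\) either converges or tends to infinity in norm. If \(e_1\) or \(e_2\) is bounded, then \(\mu\) stays within bounded distance of \(\cone(C_0)\). Hence \(\mu-m_0\) is bounded, and so is \(e_0\), by part (ii). Consequently, if \(|e_0|\to\infty\), all three diverge, and \(G(\mu)\to0\) by part (v).

Suppose instead that \(e_0\to r\). For \(j\in F\), put \(\xi_j=\ip{x_j}r\) and \(b_j=\ip{x_j^*}r\). Part (i) gives
\begin{align}
M_j/M_0\to1-\xi_j\ge0.
\label{eq:ratio}
\end{align}
By part (ii), \(\mu-m_0\to r\). If \(\xi_j<1\), the \(j\)th partial derivative of \(\psi\) at \(b^{C_0}\) is eventually positive. The \(j\)th coordinate of \(b^{C_0}\) is then zero, and \(m_j=m_0\). Thus
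\begin{align}
\xi_j<1\quad\Longrightarrow\quad e_j\to r\ \text{ and }\ \theta_j\to b_j.
\label{eq:inactive}
\end{align}
For \(k=1,2\), define
\begin{align}
a_k\coloneqq1-\frac{(1-\xi_k)c_k}{c_k+(b_k)_+}.
\label{eq:weights}
\end{align}
We claim that \(L_ke_k=(1-a_k)L_0r+o(L^*)\). If \(e_k\) is bounded, Lemma~\ref{lem:face}(i) and part (iv) give
\begin{align*}
L_k=\frac{c_k}{c_k+(\theta_k)_+}\,\frac{M_k}{M_0}\,L_0+o(L^*),\qquad L_0=O(L^*).
\end{align*}
The claim follows from \eqref{eq:ratio}, together with \eqref{eq:inactive} when \(\xi_k<1\). If \(|e_k|\to\infty\), then \(\xi_k=1\) by \eqref{eq:inactive}, so \(a_k=1\), and the claim follows from part (v). We conclude that
\begin{align}
G(\mu)=L_0\bigl(a_1\ip{w_1}r+a_2\ip{w_2}r\bigr)+o(L^*).
\label{eq:G}
\end{align}

There are three cases. If \(r\notin\spn(C_0)\), the component of \(\mu\) orthogonal to \(C_0\), which equals that of \(e_0\), has a nonzero limit. Lemma~\ref{lem:face}(ii) and part (iv) give \(L_0=o(\bar Z_0M_0)=o(L^*)\). If some \(j\in F\) has \(\xi_j<1\) and \(b_j<0\), then \eqref{eq:ratio}, \eqref{eq:inactive}, Lemma~\ref{lem:face}(ii) and part (iv) give \(L_0=o(\bar Z_jM_j)=o(L^*)\). Otherwise \(r=\sum_{j\in F}b_jx_j\) with \(b\in\mathcal B\), and the bracket in \eqref{eq:G} is nonnegative by Lemma~\ref{lem:algebra}. In each case \(G(\mu)\ge-o(L^*)\), which proves \eqref{eq:goal}.

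\medskip\noindent\emph{Step 5: Realization by penalties.}
The coefficients of \(w_k\) in the basis \(C_0\) sum to zero, so \(w_k\) is orthogonal to \(u_{C_0}\) and to \(u_{C_k}\). Hence \(\ip{v_C}{u_C}\ge0\) for all \(C\). Let \(v'_C=v_C+h^2u_C\). For nonempty \(C\) we have \(|u_C|\ge1\), and therefore \(\ip{v'_C}{u_C}\ge h^2\). Also,
\begin{align}
\sup_\mu\E_\mu|\mu-\hat m|\le\max_{r\in K}|r|+\sqrt{dh},
\label{eq:bounded}
\end{align}
so \(\inf_\mu D(v',\mu)\ge\kappa h/2\) for small \(h\). Put \(t=h^2/(2\max_C|v'_C|^2)\), which is at least \(e^{-O(1/h)}\). Then \(|tv'_C|^2\le th^2/2<\ip{tv'_C}{u_C}\) and \(v'_{-C}=-v'_C\), so Lemma~\ref{lem:realize} applies to \(tv'\). By \eqref{eq:risk}, the resulting refit satisfies
\begin{align*}
\lam^{-2}\,\E\Delta\ge t(\kappa h-h^2/2)\ge e^{-B/h}
\end{align*}
for every \(\mu\), a suitable \(B\), and all small \(h\).
\end{proof}

\begin{remark}[Size of the uniform margin]
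An exponentially small margin is unavoidable. At \(\beta_0=0\), we have \(|\hat m|\le|\zeta|\), and \(\hat m=0\) unless \(\max_j|\ip{x_j}\zeta|>1\). The entire risk of the Lasso is then \(\lam^2O(e^{-1/(4h)})\). Corollary~\ref{cor:large} shows that a margin of this size can pay for large gains at other signals.
\end{remark}

\subsection{Three examples}

\paragraph{Four columns.}
Let
\begin{align*}
\Sigma_*=\begin{pmatrix}
1&3/4&4/5&4/5\\
3/4&1&4/5&4/5\\
4/5&4/5&1&1/2\\
4/5&4/5&1/2&1
\end{pmatrix},
\qquad J=\{3,4\},\qquad \bar x_1=\bar x_2=\frac{x_3+x_4}2.
\end{align*}
The vectors \((1,-1,0,0)\) and \((0,0,1,-1)\) are eigenvectors with eigenvalues \(1/4\) and \(1/2\). On vectors of the form \((a,a,b,b)\), the matrix acts as \(\left(\begin{smallmatrix}7/4&8/5\\8/5&3/2\end{smallmatrix}\right)\), with determinant \(13/200\). Thus \(\Sigma_*\succ0\), and
\begin{align*}
\Sigma_*^{-1}\mathbf 1=\tfrac1{13}(-20,-20,30,30)^\top,\qquad c_1=c_2=|u|^2=\tfrac{20}{13}.
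\end{align*}
Further, \(\ip{w_k}{x_k}=-1/20\), \(\ip{w_l}{x_k}=1/5\), and \(\ip{w_k}{x_j}=1/20\) for \(j\in J\). Conditions (P1) and (P2) follow, and (P3) reads \(0<1/20\le1/11\).

For (P4), let \(b\in\mathcal B\) and \(\xi=\Sigma_*b\), and suppose that \(b_3<0\). Then \((b_3-b_4)/2=\xi_3-\xi_4=1-\xi_4\ge0\), so \(b_4<0\) and \(\xi_4=1\). But then
\begin{align*}
b_3+b_4=\tfrac{200}{13}\bigl(\tfrac72-\tfrac85(\xi_1+\xi_2)\bigr)>0,
\end{align*}
a contradiction. The case \(b_4<0\) is symmetric. Theorem~\ref{thm:main} therefore applies to this design, and to any enlargement of it by columns with \(|\ip{x_j}u|<1\) that respects the rank assumption.

\paragraph{Penalties indexed by the support.}
A suitable enlargement removes the dependence on signs.

\begin{corollary}
\label{cor:unsigned}
For every \(n\ge4\), there is a design in general position on which, for all sufficiently small \(h\), a family \(\{A_F\}\) indexed by the support alone satisfies \(\inf_{\beta_0}\E\Delta>0\).
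\end{corollary}

\begin{proof}
Start with four unit vectors in \(\R^n\) with Gram matrix \(\Sigma_*\). If \(|r|^2=2\), then \(|r|>|u|\), so a uniform unit vector \(x\) is more likely to satisfy \(|\ip xr|>1\) than \(|\ip xu|\ge1\). Hence some unit vector has \(|\ip xu|<1<|\ip xr|\). By compactness, finitely many unit vectors serve for all \(r\) with \(|r|^2=2\). Add them as columns, after a perturbation that gives general position and preserves the strict inequalities. Assumption~\ref{ass:proxy} still holds. The convex set \(K\) contains zero and misses the sphere of radius \(\sqrt2\), so it lies inside that sphere.

If \(x,x'\in C\in\mathcal C\) and \(r\in K_C\), then \(2=\ip{x+x'}r<\sqrt2\,|x+x'|\), and hence \(\ip x{x'}>0\). Every attainable model therefore has \(z_iz_j=\operatorname{sign}(\Sigma_{ij})\). Its support determines \(z\) up to a global sign, and the family of Theorem~\ref{thm:main} depends only on the support.
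\end{proof}

\paragraph{Large gains at the usual tuning rate.}
The next result contains no remainder term and no condition on \(\beta_0\).

\begin{corollary}
\label{cor:large}
There is an absolute constant \(\Lambda\) with the following property. Suppose that four columns have Gram matrix \(\Sigma_*\) and are orthogonal to all the others. Let \(\phi\ge1\) bound \(\|\Sigma_F\|_2\) over attainable supports among the other columns, and let \(E'\) be the part of \(E\) among those columns. If \(\lam\ge\Lambda\sigma\sqrt{\phi\log(p)/n}\), then some penalty family satisfies
\begin{align*}
\E\Delta>\frac{\lam^2}{2\phi}\,\E\bigl[|E'|\,\mathbf 1\{|E'|\ge\Lambda\phi\}\bigr]
\qquad\text{for every }\beta_0\in\R^p.
\end{align*}
\end{corollary}

\begin{proof}
Let \(h_0,B\) be the constants of Theorem~\ref{thm:main} for \(\Sigma_*\). Take \(\Lambda\ge64B\) so large that the tuning condition implies \(h\le h_0\) and \(1/h\ge64\phi\log(2p)\). With a block diagonal penalty, the Lasso, the refit and \(\Delta\) all split over the two blocks. Use Theorem~\ref{thm:main} on the first block. On the second, use least squares when \(|E'|\ge\Lambda\phi\). Otherwise use a Gram proportional penalty so large that its effect on \(\lam^{-2}\E\Delta\) is at most \(e^{-B/h}/4\) in absolute value for every \(\mu\). This is possible by \eqref{eq:bounded}.

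Least squares on a model \(C\) contributes
\begin{align*}
|u_C|^2-2\ip{u_C}\zeta\ \ge\ \tfrac12|u_C|^2-\bigl(2\ip{u_C}\zeta-\tfrac12|u_C|^2\bigr)_+
\end{align*}
to \(\lam^{-2}\Delta\), and \(|u_C|^2\ge|C|/\phi\). Since \(t_+\le8he^{t/(8h)}\), the positive part has expectation at most \(8he^{-|u_C|^2/(32h)}\). Summing over all models of size at least \(\Lambda\phi\) gives at most
\begin{align*}
8h\sum_{k\ge\Lambda\phi}(2p)^ke^{-k/(32h\phi)}\le16h\,e^{-\Lambda/(64h)}\le\tfrac14e^{-B/h}.
\end{align*}
The margin \(e^{-B/h}\) from the first block exceeds the sum of the two losses.
\end{proof}

For instance, let the other columns be orthogonal, and let \(\beta_0\) consist of \(s_0\ge\Lambda\) coefficients of magnitude at least \(2\lam\) on those columns. The improvement is then of order \(s_0\lam^2\), as is the Lasso risk. This Gram matrix differs from the identity only in one \(4\times4\) block, yet Proposition~\ref{prop:orthogonal} rules out dominance for the identity.

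\section{Gaussian Designs and Related Results}
\label{sec:gaussian}

\subsection{A transition at \texorpdfstring{\(p\asymp\sqrt n\)}{p of order root n}}

Let \(x_1,\ldots,x_p\) be independent and uniform on the unit sphere of \(\R^n\), as when a matrix of independent standard Gaussian entries is normalized by columns. General position holds almost surely. Risks are still computed conditionally on \(X\), and limits are now taken as \(n\to\infty\).

\begin{theorem}[Gaussian designs]
\label{thm:gaussian}
Fix \(\epsilon\in(0,1)\). With probability tending to one, there is \(h_0(X)>0\) such that the following hold for all \(h\le h_0(X)\).
\begin{enumerate}[label=(\alph*)]
\item If \(p\le(1-\epsilon)\sqrt{\pi n/2}\), every penalty family has \(\E\Delta<0\) at some \(\beta_0\).
\item If \(p\ge(1+\epsilon)\sqrt{2\pi n}\) and \(\log p=o(\sqrt n)\), some family of rank one penalties has \(\inf_{\beta_0}\E\Delta>0\).
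\end{enumerate}
\end{theorem}

\begin{proof}
All estimates below hold with probability tending to one. A coordinate of a uniform unit vector is symmetric and sub-Gaussian with scale \(n^{-1/2}\), and its mean absolute value is \((1+o(1))\sqrt{2/(\pi n)}\). Let \(p_1=\lfloor(1+\epsilon)\sqrt{2\pi n}\rfloor\). The singular values of an \(n\times p_1\) standard Gaussian matrix lie within \(\sqrt{p_1}+t\) of \(\sqrt n\) with probability at least \(1-2e^{-t^2/2}\) \citep{davidson2001}. Its column norms lie in the same interval. Hence \(R=\Sigma_F-I\) satisfies \(\|R\|_2=O(n^{-1/4})\), uniformly over subsets \(F\) of the first \(\min(p,p_1)\) columns. Since \(\Sigma_F^{-1}=I-R+R^2\Sigma_F^{-1}\),
\begin{align}
|\Sigma_F^{-1}z-(z-Rz)|=O(n^{-1/4})
\label{eq:inverse}
\end{align}
uniformly over these \(F\) and all sign vectors \(z\).

\medskip\noindent\emph{Step 1: Proof of (a).}
Given \(x_j\), the variables \(|\Sigma_{ij}|\), \(i\ne j\), are independent. Concentration and a union bound give \(\max_j\sum_{i\ne j}|\Sigma_{ij}|\le1-\epsilon/2\). By \eqref{eq:inverse}, condition \eqref{eq:cone} holds, and Theorem~\ref{thm:negative} applies.

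\medskip\noindent\emph{Step 2: Choice of the model in (b).}
Put \(c=\epsilon/2\) and \(\gamma=c/(1+c)<1/3\). For a standard normal variable \(g\) and \(\mathcal I=[\eta,1/\eta]\), let \(\alpha=\PP(|g|\in\mathcal I)\) and \(\bar g=\E[g\mid g\in\mathcal I]\). As \(\eta\to0\), we have \(\alpha\to1\) and \(\bar g\to\sqrt{2/\pi}\). Fix \(\eta>0\) such that
\begin{align}
(1+\epsilon)\alpha^2\bar g\sqrt{\pi/2}>1+c,\qquad\frac{1+c}{\bar g\sqrt{2\pi}}<0.9.
\label{eq:eta}
\end{align}
Among the columns with indices \(2\le j\le n^{1/4}\), there is one with
\begin{align}
1-\gamma/2\le\sqrt n\,\Sigma_{1j}/\bar g\le1-\gamma/4.
\label{eq:pair}
\end{align}
Relabel the first such column as \(x_2\). Call an index \(j\in(n^{1/4},p_1]\) \emph{good} if, possibly after replacing \(x_j\) by \(-x_j\), both \(\sqrt n\Sigma_{1j}\) and \(\sqrt n\Sigma_{2j}\) belong to \(\mathcal I\), and make these replacements. Given \(x_1,x_2\), the original pairs \(\sqrt n(\Sigma_{1j},\Sigma_{2j})\) are independent and converge in law to \(N(0,I_2)\). Each index is therefore good with probability \(\alpha^2/2+o(1)\). By \eqref{eq:eta}, we may take \(J\) to be the first \(\lfloor(1+c)\sqrt n/\bar g\rfloor\) good indices. The law of large numbers gives
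\begin{align}
S_k\coloneqq\sum_{j\in J}\Sigma_{kj}=1+c+o(1)\quad(k=1,2),
\qquad
\sum_{j\in J}\Sigma_{1j}\Sigma_{2j}=\frac{(1+c)\bar g+o(1)}{\sqrt n}.
\label{eq:lln}
\end{align}
Set \(F=\{1,2\}\cup J\) and \(\bar x_k=S_l^{-1}\sum_{j\in J}\Sigma_{lj}x_j\), where \(\{k,l\}=\{1,2\}\).

Let \(P\) be the projection onto \(\spn(x_1,x_2)\). Condition on the relabeling, on \(x_1,x_2\), and on all \(Px_j\), which determines \(J\). The vectors \((I-P)x_j\), \(j\ge3\), are then independent with uniform directions. Fix \(j\in J\) and condition also on \(x_j\). Up to deterministic errors \(O(1/n)\), the variables \(\Sigma_{ij}\), \(i\in J\setminus\{j\}\), are independent, symmetric and sub-Gaussian with scale \(O(n^{-1/2})\). Their positive parts have mean \((1+o(1))/\sqrt{2\pi n}\). Concentration, a union bound and \eqref{eq:eta} give, uniformly in \(j\in J\) and \(l=1,2\),
\begin{align}
\sum_{i\in J\setminus\{j\}}\Sigma_{li}\Sigma_{ij}=O(n^{-3/4}\log n),
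\qquad
\sum_{i\in F\setminus\{j\}}(\Sigma_{ij})_+\le0.9.
\label{eq:rows}
\end{align}

\medskip\noindent\emph{Step 3: Verification of Assumption~\ref{ass:proxy}.}
By \eqref{eq:inverse} and \eqref{eq:lln}, \(c_k=c+o(1)\). Also \(|u|^2=O(\sqrt n)\), and \(|Pu|=O(1)\) because \(\ip{x_1}u=\ip{x_2}u=1\). A union bound over all pairs of columns gives \(\max_{j\ge3}|Px_j|=O(\sqrt{\log(p)/n})\). Condition further on the columns in \(F\). For \(j\notin F\), the variable \(\ip{(I-P)x_j}u\) is sub-Gaussian with scale \(O(n^{-1/4})\). Hence
\begin{align*}
\max_{j\notin F}|\ip{x_j}u|=O(n^{-1/4}\sqrt{\log p})=o(1),
\end{align*}
and (P1) holds.

For \(j\in J\), we have \(\Sigma_{lj}\ge\eta/\sqrt n\) and \(0<\Sigma_{12}\Sigma_{kj}=O(1/n)\). By \eqref{eq:rows}, \(\ip{w_k}{x_j}=(1-1/S_l)\Sigma_{lj}+o(n^{-1/2})>0\). This proves (P2).

By \eqref{eq:pair} and \eqref{eq:lln}, the quantity \(-\sqrt n\ip{w_k}{x_k}/\bar g\) lies between \(\gamma/4-o(1)\) and \(\gamma/2+o(1)\). Since \(\ip{w_l}{x_k}\to1\), the right side of (P3), multiplied by \(\sqrt n/\bar g\), is at least \(\gamma(1-\gamma/2)-o(1)\ge5\gamma/6-o(1)\). This proves (P3).

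Finally, let \(b\in\mathcal B\), and let \(b^\circ\) be its projection onto \([0,1]^F\). We have \(b_i\le1-(Rb)_i\), with equality when \(b_i<0\). Thus \(|b_i-b_i^\circ|\le|(Rb)_i|\) for every \(i\), and \(|b-b^\circ|\le\|R\|_2|b|\). Since \(|b^\circ|=O(n^{1/4})\), it follows that \(|b|=O(n^{1/4})\) and \(|b-b^\circ|=O(1)\), uniformly over \(\mathcal B\). If \(b_j<0\) for some \(j\in J\), then \eqref{eq:rows} gives
\begin{align*}
1<(Rb)_j\le0.9+\|R\|_2|b-b^\circ|=0.9+o(1),
\end{align*}
which is impossible. Hence (P4) holds, and Theorem~\ref{thm:main} gives (b).
\end{proof}

\subsection{Relation to the refitting literature}

The closest results are the direct comparisons between the Lasso and its refits. \citet{chzhen2019} show that their boosted Lasso is at least as accurate as the Lasso when \(\|X^\top\varepsilon/n\|_\infty\le\lam/2\), and \citet{liu2025} proves an eventwise result for the isotropic ridge refit. \citet{liu2026a} obtains a positive expected improvement when \(\lam\PP(E\ne\varnothing)>\E\|X^\top\varepsilon/n\|_\infty\), a condition that fails near \(\beta_0=0\) for large \(\lam\). \citet{liu2026b} compares the expected gain with a localization remainder for general penalties. These results give no improvement uniformly in \(\beta_0\), and Proposition~\ref{prop:orthogonal} shows that no bound for penalty families that covers orthogonal designs can do so.

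\citet{lederer2013} uses disagreement between the signs of \(s\) and \(\Sigma_E^{-1}s\) as a warning against least squares refitting. Theorems~\ref{thm:negative} and~\ref{thm:main} show that the same disagreement is what allows a different refit to improve uniformly.

That the Lasso is inadmissible among all estimators follows from \citet{brown1971}, since admissible estimators of a Gaussian mean are generalized Bayes and therefore smooth. This does not decide the question within the finite dimensional class \eqref{eq:refit}, where both answers occur. The density behind \eqref{eq:factor} is the joint density of the Lasso coefficients and subgradient studied by \citet{zhou2014}. Proposition~\ref{prop:factors}(i) is a boundary identity of the kind used by \citet{tibshirani2015} and \citet{mikkelsen2018} to compute degrees of freedom.

\section{Conclusion}

A generalized ridge refit can improve on the Lasso at every coefficient vector, even though it always moves the fit toward the data. This requires a penalty that changes the direction of the least squares correction and, for large \(\lam\), a design that violates the positive cone condition. Gaussian designs begin to admit such a refit when \(p\) reaches the order \(\sqrt n\).

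The results have several limitations. The penalties depend on \(\sigma\), and we do not estimate \(h_0(X)\). In particular, dominance at the rate \(\sigma\sqrt{\log(p)/n}\) is proved for the designs of Corollary~\ref{cor:large} with bounded \(\phi\), but not for Gaussian designs. The two constants in Theorem~\ref{thm:gaussian} differ by a factor of two. We also do not know whether penalties indexed by the support alone can dominate on a design of full column rank.

\appendix

\section{Proofs of Technical Lemmas}

Both lemmas use Assumption~\ref{ass:proxy} and the notation in Step 1 of the proof of Theorem~\ref{thm:main}. The first compares the factors \(Z_C\) of neighboring models. The second determines the sign of the bracket in \eqref{eq:G}.

\begin{lemma}[Neighboring faces]
\label{lem:face}
Let \(\mu_\perp\) be the component of \(\mu\) orthogonal to \(C_0\). As \(h\to0\), uniformly in \(\mu\):
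\begin{enumerate}[label=(\roman*)]
\item \(Z_k=\dfrac{c_k}{c_k+(\theta_k)_+}Z_0+o(\bar Z_k)\) for \(k=1,2\).
\item If \(|\mu_\perp|\ge\sqrt h\), then \(Z_0=o(\bar Z_0)\). If \(\theta_j\le-\sqrt h\) for some \(j\in F\), then \(Z_0=o(\bar Z_j)\).
\end{enumerate}
\end{lemma}

\begin{proof}
By (P1), there is \(\eta>0\) such that, for \(j\in F\) and \(q\perp C_0\) with \(|q|\le2\eta\), we have \(u+q\in K_{C_0}\) and \(u-tx_j^*+q\in K_{C_j}\) for \(0<t\le2\eta\). Let \(Q\) have law \(N(0,hI)\) on \(C_0^\perp\), conditioned on \(|Q|\le\eta\). The law of \(u+Q\) is within \(o(1)\) of \(\pi_0\) in total variation, so
\begin{align}
Z_0=\E e^{\ip{u+Q}\mu/h}+o(\bar Z_0).
\label{eq:Z0}
\end{align}
In the two cases of (ii), shift \(u+Q\) by \(\eta\mu_\perp/|\mu_\perp|\) and by \(-\eta x_j^*\), respectively. The shifted point lies in \(\bar K_{C_0}\) in the first case and in \(\bar K_{C_j}\) in the second. The shift multiplies the integrand by at least \(e^{\eta/\sqrt h}\). Since \(\bar Z_0\le\bar Z_j\), this proves (ii).

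Every point of \(K_{C_k}\) has the form \(u-tx_k^*+q\) with \(t>0\) and \(q\perp C_0\). As \(\ip u{x_k^*}=-c_k\),
\begin{align*}
|u-tx_k^*+q|^2=|u|^2+2c_kt+t^2|x_k^*|^2+|q|^2.
\end{align*}
Take as reference law the product of an exponential law with mean \(h/c_k\) for \(t\) and \(N(0,hI)\) for \(q\). Relative to it, \(\pi_k\) has density proportional to \(e^{-t^2|x_k^*|^2/(2h)}\mathbf 1_{K_{C_k}}\). This function takes values in \([0,1]\) and tends to one in probability. Hence \(\pi_k\) is within \(o(1)\) in total variation of the law of \(u-Tx_k^*+Q\), where \(T\) is independent of \(Q\) and has that exponential law conditioned on \(T\le h^{3/4}\). For small \(h\), both laws are supported on \(\bar K_{C_k}\), and therefore
\begin{align*}
Z_k=\E e^{-T\theta_k/h}\ \E e^{\ip{u+Q}\mu/h}+o(\bar Z_k).
\end{align*}
If \(\theta_k\ge-\sqrt h\), the first factor equals \(c_k/(c_k+(\theta_k)_+)+o(1)\) uniformly, and (i) follows from \eqref{eq:Z0}. If \(\theta_k<-\sqrt h\), the shift by \(-\eta x_k^*\) shows that both \(Z_k\) and \(Z_0\) are \(o(\bar Z_k)\), so (i) holds again.
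\end{proof}

\begin{lemma}[Balance of the two corrections]
\label{lem:algebra}
Let \(b\in\mathcal B\), \(r=\sum_{j\in F}b_jx_j\) and \(\xi=\Sigma_Fb\), and define \(a_1,a_2\) by \eqref{eq:weights}. Then
\begin{align*}
a_1\ip{w_1}r+a_2\ip{w_2}r\ge0.
\end{align*}
\end{lemma}

\begin{proof}
By (P4), \(b_J\ge0\). For \(\{k,l\}=\{1,2\}\), we use the identities
\begin{align*}
a_k&=\xi_k+(1-\xi_k)\frac{(b_k)_+}{c_k+(b_k)_+},\\
\xi_l-\Sigma_{12}\xi_k&=(1-\Sigma_{12}^2)b_l+\sum_{j\in J}(\Sigma_{lj}-\Sigma_{12}\Sigma_{kj})b_j.
\end{align*}
Together with (P2) and \(\xi\le\mathbf 1\), they show that
\begin{align}
b_l\ge0\quad\Longrightarrow\quad a_l\ge\xi_l\ge\Sigma_{12}\xi_k.
\label{eq:compare}
\end{align}

Suppose first that \(b_1,b_2\ge0\). Then \(0\le b_k\le\xi_k\le1\), so \(0\le a_k\le(1+1/c_k)\xi_k\) for \(k=1,2\). Expand \(r\) in the sum to be bounded. For \(j\in J\), the coefficient of \(b_j\) is nonnegative by (P2). By \eqref{eq:compare} and (P3), the coefficient of \(b_k\) is
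\begin{align*}
a_k\ip{w_k}{x_k}+a_l\ip{w_l}{x_k}
\ge\xi_k\bigl\{(1+1/c_k)\ip{w_k}{x_k}+\Sigma_{12}\ip{w_l}{x_k}\bigr\}\ge0.
\end{align*}

Suppose next that \(b_k<0\) for some \(k\in\{1,2\}\). Then \(\xi_k=a_k=1\), and \(\ip{w_l}r=1-\ip{\bar x_l}r\ge0\). If also \(b_l<0\), the same reasoning applies with \(k\) and \(l\) interchanged, and both summands are nonnegative. If \(b_l\ge0\), then \(a_l>0\) by \eqref{eq:compare}. In this case every term of \(\ip{w_k}r=\sum_{j\in F}b_j\ip{w_k}{x_j}\) is nonnegative by (P2) and (P3), so both summands are again nonnegative.
\end{proof}

\end{document}
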